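\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title[Controllability and terminal constraints for the WED method]
{Exact controllability and terminal constraints in the Weighted Energy-Dissipation approach to semilinear gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Weighted Energy-Dissipation approximation of optimal control problems in which a semilinear parabolic gradient flow has to be steered to an equilibrium from an open subset of a smooth bounded domain. The assumptions cover the heat equation in every dimension and the Allen--Cahn equation up to dimension three. The regularization parameter is taken to be $\eps(1-t/T)^\alpha$, so that $\alpha=0$ gives the classical exponential weight. For $\alpha\ge2$ the minimizers are exactly controllable to the equilibrium, uniformly for small $\eps$. This holds locally in general, and globally for Lipschitz nonlinearities. For $\alpha<2$ they never reach the equilibrium, unless the initial datum agrees with it outside the closure of the control region. If the limit problem is feasible, the approximate problems with terminal tolerance $\delta_\eps\to0$ $\Gamma$-converge to it if and only if $\alpha\ge2$ or $\sqrt\eps\,\log\log(1/\delta_\eps)\to0$.
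\end{abstract}

\maketitle

\section{Introduction}

We address the variational approximation of optimal control problems for gradient flows under a terminal constraint. The problem reads
\begin{equation}\label{P}
\min_{(y,u)\in Y\times U}P(y,u),\qquad
P(y,u)=\begin{cases}J(y,u)&\text{if } y=S(u)\text{ and } y(T)=\bar y,\\ \infty&\text{otherwise}.\end{cases}
\tag{$\mathcal P$}
\end{equation}
Here $J$ is a target functional, $Y$ is a space of trajectories, and the controls $u\in U$ act on an open subset $\omega$ of a bounded domain $\Omega\subset\R^n$. The state $S(u)$ solves
\begin{equation}\label{flow}
y_t-\Delta y+f(y)=u\ \text{ in } Q=(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y^0 .
\end{equation}
This is the forced $L^2$ gradient flow of
$$\phi(y)=\int_\Omega\Big(\frac12|\nabla y|^2+F(y)\Big)\,\d x,\qquad F'=f.$$
The prescribed final state $\bar y$ is a critical point of $\phi$, stable or not.

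The \emph{Weighted Energy-Dissipation} (WED) method replaces \eqref{flow} by a minimization over entire trajectories. For $\eps>0$ and $\alpha\ge0$ we set
\begin{equation}\label{weights}
b(t)=\eps\Big(1-\frac tT\Big)^{\alpha},\qquad a(t)=\sqrt{b(t)},\qquad \rho(t)=\exp\Big(-\int_0^t\frac{\d s}{b(s)}\Big),
\end{equation}
and define
\begin{equation}\label{WED}
W_\eps(y,u)=\int_0^T\rho\,\Big(\frac b2\|y_t\|^2+\phi(y)-(u,y)\Big)\,\d t .
\end{equation}
For $\alpha=0$ one has $\rho=e^{-t/\eps}$, and \eqref{WED} is the classical WED functional. For small $\eps$ there is a unique minimizer $S_\eps(u)$ starting from $y^0$. It solves
\begin{equation}\label{EL}
-(by_t)_t+y_t-\Delta y+f(y)=u,\qquad y(0)=y^0,\qquad (by_t)(T)=0,
\end{equation}
and converges to $S(u)$ as $\eps\to0$. Given a tolerance $\delta_\eps\ge0$, we approximate \eqref{P} by the bilevel problem
\begin{equation}\label{Peps}
\min_{Y\times U}P_\eps,\qquad
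P_\eps(y,u)=\begin{cases}J(y,u)&\text{if } y=S_\eps(u)\text{ and }\|y(T)-\bar y\|\le\delta_\eps,\\ \infty&\text{otherwise}.\end{cases}
\tag{$\mathcal P_\eps$}
\end{equation}

The WED approach was used for mean curvature flow in \cite{Il} and for rate-independent processes in \cite{MO}. Gradient flows of semiconvex energies are treated in \cite{MS}, nonconvex energies in \cite{AS}, and metric spaces in \cite{GQ,RSSS}. Fukao, Stefanelli, and Voso \cite{FSV} brought the method to optimal control. For abstract semiconvex gradient flows and $\alpha=0$, they proved that the bilevel problems $\Gamma$-converge. Other global variational principles are used for the same purpose in \cite{PS}.

The target functional in \cite{FSV} is finite and upper semicontinuous in the state, which rules out terminal constraints. Error estimates for $S_\eps(u)-S(u)$ only justify tolerances larger than the approximation error. Anything smaller depends on the controllability of WED minimizers.

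The flow \eqref{flow} is controllable from any open set and in any time, at least locally \cite{FZ,FI,LR}. For the hyperbolic perturbation $\eps y_{tt}+y_t-\Delta y$, uniform controllability was proved in \cite{LZZ} under a geometric condition on $\omega$. The perturbation in \eqref{EL} has the opposite sign. For $\alpha=0$, its high frequencies evolve like those of the half-heat equation, which is known to lack null controllability \cite{Ko,MZ}.

The aim of this paper is to determine exactly when \eqref{Peps} approximates \eqref{P}. We assume that $F$ is nonnegative and semiconvex, with a growth restriction on $F''$, and that $\omega$ is not dense in $\Omega$. No geometric control condition is imposed. Our main result, Theorem \ref{main}, shows that $\alpha=2$ is a threshold.
\begin{itemize}
\item If $\alpha\ge2$, WED minimizers can be steered exactly to $\bar y$ by controls that stay bounded as $\eps\to0$. This holds for $y^0$ near $\bar y$, and for all $y^0$ if $f$ is Lipschitz continuous.
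\item If $\alpha<2$ and $y^0$ differs from $\bar y$ outside $\overline\omega$, no control reaches $\bar y$. For the same data as above, bounded controls achieve the distance $\exp(-e^{c/\sqrt\eps})$. They cannot go below $\exp(-e^{C/\sqrt\eps})$.
\item If \eqref{P} is feasible and $\delta_\eps\to0$, then $P_\eps$ $\Gamma$-converges to $P$ if and only if $\alpha\ge2$ or
\begin{equation}\label{loglog}
\lim_{\eps\to0}\sqrt\eps\,\log\log(1/\delta_\eps)=0 .
\end{equation}
No smallness of the data is needed here.
\end{itemize}
Thus the classical WED functional is incompatible with the exact terminal constraint, and a change of weight repairs it. The critical weight,
$$\rho(t)=\exp\Big(-\frac{Tt}{\eps(T-t)}\Big),$$
has the same singularity as the Carleman weights of Fursikov and Imanuvilov \cite{FI}.

The positive results come from a Carleman estimate which holds in both the parabolic and the elliptic regime of \eqref{EL}. Its large parameter $\theta(t)$ may grow at a rate comparable to $\theta\min\{\theta,1/a\}$. This permits blow-up at time $T$ when $\alpha\ge2$, and growth up to $e^{c/\sqrt\eps}$ when $\alpha<2$. The negative results come from a second Carleman estimate, which gives unique continuation from the final time, where \eqref{EL} degenerates if $\alpha>0$.

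Several ingredients are classical. The spatial weight and the splitting of the conjugated operator are those of \cite{FI}. The fixed-point treatment of the nonlinearity follows \cite{FPZ,FZ}. Observability inequalities with a small remainder are familiar from discretized parabolic equations \cite{BHL}, and propagation of smallness along chains of balls is standard \cite{LRL}.

Section \ref{sec:main} contains the assumptions and the main theorem, and Section \ref{sec:prel} some preliminary lemmas. We prove controllability in Section \ref{sec:contr}, the obstruction for $\alpha<2$ in Section \ref{sec:obs}, and the convergence statements in Section \ref{sec:conv}.

\section{Statement of main results}\label{sec:main}

The exponent $\alpha\ge0$ is fixed throughout. We assume the following.
\begin{itemize}
\item[\textbf{(A1)}] $\Omega\subset\R^n$ is open, bounded, and connected, with $C^\infty$ boundary. The set $\omega\subset\Omega$ is open and nonempty, $\Omega\setminus\overline\omega\ne\emptyset$, and $T>0$.
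\end{itemize}
Let $H=L^2(\Omega)$, with norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$, and let $V=H^1_0(\Omega)$, with $\|v\|_V=\|\nabla v\|$. For a measurable set $E$, the norm of $L^2(E)$ is denoted by $\|\cdot\|_E$. We set
\begin{align*}
U&=\{u\in L^2(Q): u=0\text{ a.e. outside }(0,T)\times\omega\},\\
Y&=H^1(0,T;H)\cap L^2(0,T;H^2(\Omega)\cap V),\\
Y_\eps&=\{y\in Y: by_t\in H^1(0,T;H),\ (by_t)(T)=0\}.
\end{align*}
The norm of $Y_\eps$ is $\|y\|_Y+\|(by_t)_t\|_Q$. The space $Y$ embeds continuously into $C([0,T];V)$, and compactly into $C([0,T];H)\cap L^2(0,T;V)$.

On the energy and the data we require the following.
\begin{itemize}
\item[\textbf{(A2)}] $F\in C^2(\R)$ is nonnegative, and $f=F'$ satisfies
$$-\kappa\le f'(r)\le\kappa(1+|r|^m)\qquad\forall r\in\R$$
for some $\kappa\ge1$ and $m\ge0$ with $m(n-2)\le2$. Moreover, $y^0\in H^2(\Omega)\cap V$, and $\bar y\in V$ solves $-\Delta\bar y+f(\bar y)=0$.
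\end{itemize}
The case $m=0$ is that of a Lipschitz continuous $f$. The growth is subcritical, so that $\bar y\in H^2(\Omega)\cap L^\infty(\Omega)$ by elliptic regularity. Since $H^1(\Omega)\subset L^{2m+2}(\Omega)$, we also have
\begin{equation}\label{mult}
\|f'(y)v\|\le C(1+\|y\|_V^m)\|v\|_{H^1(\Omega)}\qquad\forall y\in V,\ v\in H^1(\Omega).
\end{equation}

The functional $W_\eps(\cdot,u)$ is minimized over the set $K(y^0)$ of all $y\in H^1_{\rm loc}([0,T);H)$ such that $y(0)=y^0$, $y(t)\in V$ for a.e. $t$, and $\int_0^T\rho\,(b\|y_t\|^2+\|y\|_V^2)\,\d t<\infty$. We always take $0<\eps\le\eps_0:=\min\{T,1/(4\kappa)\}$. For $\alpha=0$, the next proposition is essentially contained in \cite{FSV,MS}.

\begin{proposition}[WED minimizers]\label{wed}
Assume {\rm(A1)-(A2)} and let $u\in L^2(Q)$. Then \eqref{flow} has a unique solution $S(u)\in Y$. The functional $W_\eps(\cdot,u)$ has a unique minimizer $y=S_\eps(u)$ in $K(y^0)$, which is the unique solution of \eqref{EL} in $Y_\eps$. If $\|u\|_Q+\|y^0\|_{H^2}\le M$, then
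\begin{equation}\label{apriori}
\|y\|_{Y_\eps}+\|a\nabla y_t\|_Q\le C_M,
\end{equation}
with $C_M$ independent of $\eps$. If $u_k\weakto u$ in $L^2(Q)$, then $S_\eps(u_k)\weakto S_\eps(u)$ in $Y$ for fixed $\eps$, and $S_{\eps_k}(u_k)\weakto S(u)$ in $Y$ whenever $\eps_k\to0$.
\end{proposition}

Our assumption on the target functional is the following.
\begin{itemize}
\item[\textbf{(A3)}] $J:Y\times U\to[0,\infty)$ is sequentially weakly lower semicontinuous, and $J(y,u)\to\infty$ as $\|u\|_Q\to\infty$, uniformly in $y$. If $y_k\weakto y$ in $Y$ and $u_k\to u$ in $U$, then $J(y_k,u_k)\to J(y,u)$.
\end{itemize}
This holds for
\begin{equation}\label{quad}
J(y,u)=J_0(y)+\tfrac12\|u\|_Q^2,
\end{equation}
where $J_0\ge0$ is continuous on $C([0,T];H)\cap L^2(0,T;V)$.

We write $P_\eps\stackrel{\Gamma}{\to}P$ if the following two conditions hold along every sequence $\eps\to0$.
\begin{enumerate}
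\item[(a)] $P(y,u)\le\liminf P_\eps(y_\eps,u_\eps)$ whenever $(y_\eps,u_\eps)\weakto(y,u)$ in $Y\times U$.
\item[(b)] Every $(y,u)$ is the weak limit of pairs $(y_\eps,u_\eps)$ with $\limsup P_\eps(y_\eps,u_\eps)\le P(y,u)$.
\end{enumerate}
Problem \eqref{P} is called \emph{feasible} if $P\not\equiv\infty$. In \eqref{loglog} we set $\log\log(1/0)=\infty$.

\begin{theorem}[WED approach to terminal constraints]\label{main}
Assume {\rm(A1)-(A3)}.
\begin{enumerate}
\item[{\rm i)}] There are $\eta,\eps_1,c,C>0$, independent of $y^0$ and with $\eta=\infty$ if $m=0$, with the following property. If $\|y^0-\bar y\|_{H^2}\le\eta$ and $\eps\le\eps_1$, there is $u_\eps\in U$ such that $\|u_\eps\|_Q\le C\|y^0-\bar y\|_V$ and
\begin{align*}
S_\eps(u_\eps)(T)&=\bar y&&\text{if }\alpha\ge2,\\
\|S_\eps(u_\eps)(T)-\bar y\|&\le\exp(-e^{c/\sqrt\eps})\,\|y^0-\bar y\|_V&&\text{if }\alpha<2.
\end{align*}
\item[{\rm ii)}] Let $\alpha<2$, and assume that $y^0-\bar y$ does not vanish a.e. in $\Omega\setminus\overline\omega$. Then $S_\eps(u)(T)\ne\bar y$ for all $u\in U$ and all $\eps\le\eps_0$. Moreover, there is $C>0$ such that, for every $M>0$ and all $\eps$ small enough depending on $M$,
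$$\inf_{u\in U,\ \|u\|_Q\le M}\|S_\eps(u)(T)-\bar y\|\ge\exp(-e^{C/\sqrt\eps}).$$
\item[{\rm iii)}] Let \eqref{P} be feasible and let $0\le\delta_\eps\to0$. Then $P_\eps\stackrel{\Gamma}{\to}P$ if and only if $\alpha\ge2$ or \eqref{loglog} holds.
\item[{\rm iv)}] Under the assumptions of {\rm iii)}, suppose that $\alpha\ge2$ or \eqref{loglog} holds. Then \eqref{Peps} has solutions $(y_\eps,u_\eps)$ for small $\eps$, and $\min P_\eps\to\min P$. Along any sequence $\eps\to0$, these solutions have a subsequence converging weakly to a solution of \eqref{P}. If $J$ is given by \eqref{quad}, the controls converge strongly along it.
\end{enumerate}
\end{theorem}

The criterion in iii) is sharp, although the constants in the two double exponentials of i) and ii) are not shown to agree. Constraints on the size of the controls are not treated.

\subsection{Two examples}
Let $F=0$, $\bar y=0$, and $J=\frac12\|u\|_Q^2$. Problem \eqref{P} is feasible for every $y^0$, and its only solution is the null control of minimal norm for the heat equation. By Theorem \ref{main}, this control is the strong limit of the minimal-norm controls that bring the minimizer of
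$$\int_0^Te^{-\frac{Tt}{\eps(T-t)}}\int_\Omega\Big(\frac\eps2\Big(1-\frac tT\Big)^2y_t^2+\frac12|\nabla y|^2-uy\Big)\,\d x\,\d t$$
exactly to zero. With the classical weight there are no such controls if $y^0$ is nonzero outside $\overline\omega$. In that case the tolerance $\delta_\eps=\exp(-e^{\eps^{-s}})$, $s>0$, gives $\Gamma$-convergence precisely when $s<1/2$.

The Allen--Cahn potential $F(r)=(r^2-1)^2/4$ satisfies (A2) for $n\le3$. The same choice $\alpha=2$, $\delta_\eps=0$ therefore approximates the cheapest transition from $y^0$ to any equilibrium, whenever a transition in time $T$ exists.

\section{Preliminary lemmas}\label{sec:prel}

The letters $c$ and $C$ stand for positive constants which may depend on $\Omega$, $\omega$, $T$, $\alpha$, $F$, $\bar y$, and on the quantities fixed in the statement being proved. They never depend on $\eps$. Integrals without a specified domain are over $Q$. We set
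$$L_\pm y=-(by_t)_t\pm y_t-\Delta y .$$

\begin{proof}[Proof of Proposition \ref{wed}]
Let $\Pi_k$ be the orthogonal projection onto the span $V_k$ of the first $k$ Dirichlet eigenfunctions. Replace $b$ by $b_k=\eps(1-t/T+1/k)^\alpha$ in \eqref{weights}-\eqref{WED}. Since $F\ge0$, the resulting functional has a minimizer $y$ in $H^1(0,T;V_k)$ with $y(0)=\Pi_ky^0$. It solves the projection of \eqref{EL} onto $V_k$, with $b_k$ in place of $b$. Testing with $y_t$ gives
$$\int\Big(1-\frac{\dot b_k}2\Big)y_t^2+\frac{b_k(0)}2\|y_t(0)\|^2+\phi(y(T))=\phi(\Pi_ky^0)+\int uy_t .$$
As $\dot b_k\le0$, this bounds $y$ in $H^1(0,T;H)$, and also $b_k(0)\|y_t(0)\|^2$. Testing with $-\Delta y$ gives
$$\int\big(b_k|\nabla y_t|^2+|\Delta y|^2-\kappa|\nabla y|^2\big)\le\frac12\|y^0\|_V^2+b_k(0)\|y_t(0)\|\,\|\Delta y^0\|+\int(f(0)-u)\Delta y .$$
Since $\|\nabla y\|^2\le\|y\|\,\|\Delta y\|$, we obtain bounds for $y$ in $Y$ and for $a\nabla y_t$ in $L^2(Q)$. By \eqref{mult}, $f(y)$ is bounded in $L^\infty(0,T;H)$, and the equation bounds $(b_ky_t)_t$ in $L^2(Q)$. Letting $k\to\infty$ we find a solution $y\in Y_\eps$ of \eqref{EL} satisfying \eqref{apriori}.

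Now let $y\in Y_\eps$ be any solution of \eqref{EL}, and let $y+z\in K(y^0)$. From $\dot\rho=-\rho/b$ and Young's inequality we get
$$\rho(t)\|z(t)\|^2+\frac12\int_0^t\frac\rho b\|z\|^2\le2\int_0^t\rho b\|z_t\|^2 .$$
The first variation of $W_\eps(\cdot,u)$ at $y$ in the direction $z$ equals $\lim_{t\to T}\rho(t)(by_t,z)(t)$. This limit is zero, because $\rho\|z\|^2$ is bounded and $(by_t)(T)=0$. Since $4\kappa b\le1$,
$$W_\eps(y+z,u)-W_\eps(y,u)\ge\frac12\int\rho\,(bz_t^2+|\nabla z|^2-\kappa z^2)\ge\frac12\int\rho|\nabla z|^2 .$$
Hence $y$ is the unique minimizer.

Estimate \eqref{apriori} and the compact embedding of $Y$ allow us to pass to the limit in \eqref{EL}, both for fixed $\eps$ and as $\eps\to0$. The solution of \eqref{flow} is unique in $Y$ by $f'\ge-\kappa$ and Gronwall's lemma. The remaining assertions follow.
\end{proof}

For $N\ge1$, let $\cQ_N$ be the set of measurable $q:Q\to\R$ such that
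$$q\ge-N,\qquad\|q(t)v\|\le N\|v\|_V\quad\text{for all }v\in V\text{ and a.e. }t .$$
By \eqref{mult}, the potential
\begin{equation}\label{pot}
q[y,\hat y]=\int_0^1f'(\hat y+s(y-\hat y))\,\d s
\end{equation}
belongs to $\cQ_N$, where $N$ depends only on a bound for $y$ and $\hat y$ in $Y$. If $m=0$, then $N$ is independent of $y$ and $\hat y$.

Let $\cV$ be the Hilbert space of all $p\in L^2(0,T;V)\cap H^1_{\rm loc}([0,T);H)$ with $p(0)=0$ and $\|p\|_{\cV(T)}<\infty$, where
$$\|p\|_{\cV(t)}^2=\int_0^t\big(b\|p_t\|^2+\|p\|_V^2\big).$$
We define
$$B_q(z,p)=\int\big(bz_tp_t+z_tp+\nabla z\cdot\nabla p+qzp\big).$$
For $y\in Y_\eps$ and $p\in\cV$ one has
\begin{equation}\label{parts}
B_q(y,p)=\int(L_+y+qy)\,p .
\end{equation}
There is no boundary term at $T$, since $\|(by_t)(t)\|^2=O(T-t)$ and $\liminf_{t\to T}(T-t)\|p(t)\|^2=0$.

\begin{lemma}[Linear and adjoint problems]\label{linear}
Let $q\in\cQ_N$ and $\eps\le(2N+1)^{-2}$. The constants below depend on $q$ only through $N$.
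\begin{enumerate}
\item[{\rm(a)}] For $g\in L^2(Q)$, the problem $L_+y+qy=g$, $y(0)=y^0$ has a unique solution in $Y_\eps$, and $\|y\|_{Y_\eps}\le C(\|g\|_Q+\|y^0\|_{H^2})$.
\item[{\rm(b)}] For $p^T\in H$ there is an \emph{adjoint state} $p\in\cV$ such that $\|p\|_{\cV(T)}\le C\|p^T\|$ and
\begin{equation}\label{adj}
B_q(z,p)=(z(T),p^T)\qquad\forall z\in\cV\cap H^1(0,T;H).
\end{equation}
It solves $L_-p+qp=0$ and belongs to $H^2(I\times\Omega)$ for every interval $I\Subset(0,T)$.
\item[{\rm(c)}] For $0<t_1<t_2<T$, one has $\|p\|_{\cV(t_1)}\le C_{t_1,t_2}\|p\|_{(t_1,t_2)\times\Omega}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda=2N+1$, so that $\Lambda b|z_tz|\le\frac12bz_t^2+\frac12z^2$. For $z\in\cV\cap H^1(0,T;H)$ this gives
\begin{equation}\label{coerc}
B_q(z,e^{-\Lambda t}z)\ge\tfrac12e^{-\Lambda T}\big(\|z\|_{\cV(T)}^2+\|z(T)\|^2\big).
\end{equation}

In (a), we apply \eqref{parts} and \eqref{coerc} to $z=y-y^0$. This bounds $y$ in $L^2(0,T;V)$, and hence $qy$ in $L^2(Q)$. The estimate in $Y_\eps$ follows from Proposition \ref{wed} with $F=0$. It holds for all the potentials $sq$, $s\in[0,1]$, so existence follows by the method of continuity.

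For (b), we norm the space of test functions by the square root of the right-hand side of \eqref{coerc}. The form $(\tilde p,z)\mapsto B_q(z,e^{-\Lambda t}\tilde p)$ is continuous in $\tilde p\in\cV$ for each $z$, and coercive on the test functions. Lions' projection theorem \cite[Chap.~III]{Li} gives $p=e^{-\Lambda t}\tilde p$ with the stated bound. On $I\times\Omega$ the operator $L_-$ is uniformly elliptic with smooth coefficients. Since $qp\in L^2(Q)$, the $H^2$ regularity follows.

For (c), let $\chi$ be a smooth cutoff which equals $1$ on $[0,t_1]$ and $0$ on $[t_2,T]$. Set $\varpi=\chi^2e^{\Lambda t}$ and take $z=\varpi p$ in \eqref{adj}:
$$\int\varpi\,(bp_t^2+|\nabla p|^2+qp^2)+\int\dot\varpi\,\big(bp_tp+\tfrac12p^2\big)=0 .$$
By the choice of $\Lambda$,
$$\int\varpi\,\big(\tfrac12bp_t^2+|\nabla p|^2\big)\le C\int_{(t_1,t_2)\times\Omega}\big(\chi b|p_tp|+p^2\big),$$
and Young's inequality concludes the proof.
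\end{proof}

Both Carleman estimates use the same identity. Given a weight $\Phi(t,x)$, set
\begin{gather*}
\xi=\pm1+2b\Phi_t,\qquad X=\xi\,\partial_t+2\nabla\Phi\cdot\nabla,\qquad\dive X=\xi_t+2\Delta\Phi,\\
G=b\Phi_t^2\pm\Phi_t+|\nabla\Phi|^2,\qquad\cS w=-(bw_t)_t-\Delta w-Gw .
\end{gather*}
A direct computation gives
\begin{equation}\label{conj}
e^\Phi L_\pm(e^{-\Phi}w)=\cS w+Xw+\tfrac12(\dive X)\,w .
\end{equation}
We call $w$ \emph{admissible on an interval} $I\subset(0,T)$ if $w\in H^2(Q)\cap L^2(0,T;V)$ and its support in time is a compact subset of $I$.

\begin{lemma}[Weighted identity]\label{identity}
Let $w$ be admissible on $I$, let $\Phi$ and $d$ be smooth on $I\times\overline\Omega$, and set $\cM w=Xw+dw$. Then, with $\mathbf n$ the outer normal,
\begin{align*}
2\int\cS w\,\cM w={}&\int(2d-\dive X)(bw_t^2+|\nabla w|^2-Gw^2)+\int(2b\xi_t-\xi\dot b)\,w_t^2\\
&+\int\big(8bw_t\nabla\Phi_t\cdot\nabla w+4D^2\Phi(\nabla w,\nabla w)+(XG)\,w^2\big)\\
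&+2\int w\,(bw_td_t+\nabla w\cdot\nabla d)-2\int_{I\times\partial\Omega}\partial_{\mathbf n}\Phi\,|\partial_{\mathbf n}w|^2 .
\end{align*}
\end{lemma}

\begin{proof}
By density we may take $w$ smooth. Since $w=w_t=0$ on $\partial\Omega$ and $\nabla\xi=2b\nabla\Phi_t$, integration by parts yields
\begin{align*}
-2\int(bw_t)_t\,Xw&=\int\big((2b\xi_t-\xi\dot b-b\dive X)w_t^2+4bw_t\nabla\Phi_t\cdot\nabla w\big),\\
-2\int\Delta w\,Xw&=\int\big(4D^2\Phi(\nabla w,\nabla w)-(\dive X)|\nabla w|^2+4bw_t\nabla\Phi_t\cdot\nabla w\big)\\
&\quad-2\int_{I\times\partial\Omega}\partial_{\mathbf n}\Phi\,|\partial_{\mathbf n}w|^2,\\
-2\int Gw\,Xw&=\int(XG+G\dive X)\,w^2,\\
2\int\cS w\,dw&=2\int\big(d\,(bw_t^2+|\nabla w|^2-Gw^2)+w\,(bw_td_t+\nabla w\cdot\nabla d)\big).
\end{align*}
The claim is the sum of these four identities.
\end{proof}

\section{Controllability: proof of Theorem \ref{main}.{\rm i}}\label{sec:contr}

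\subsection{A Carleman estimate for both regimes}
Fix a ball $\omega_0\Subset\omega$. By \cite[Lemma~1.1]{FI}, see also \cite[Section~2.5]{Co}, there is $\psi_0\in C^\infty(\overline\Omega)$ which is positive in $\Omega$, vanishes on $\partial\Omega$, and has no critical point in $\overline\Omega\setminus\omega_0$. Set
$$\psi=e^{s(\psi_0-\max\psi_0)}-2,\qquad\mu=s\,(\psi+2)\,(1+\|D^2\psi_0\|_{L^\infty}).$$
Then $-2\le\psi\le-1$, and $\partial_{\mathbf n}\psi<0$ on $\partial\Omega$. Moreover, $D^2\psi=s(\psi+2)(s\nabla\psi_0\otimes\nabla\psi_0+D^2\psi_0)$. We can therefore fix $s$ so large that, for some $c_0>0$,
\begin{equation}\label{pseudo}
\mu\ge c_0,\quad D^2\psi+\mu\,{\rm Id}\ge c_0\,{\rm Id},\quad D^2\psi(\nabla\psi,\nabla\psi)-\mu|\nabla\psi|^2\ge c_0\quad\text{in }\overline\Omega\setminus\omega_0 .
\end{equation}

\begin{lemma}[Carleman estimate]\label{carleman}
There are $\gamma\in(0,1)$ and $C>0$, depending only on $\Omega$ and $\omega$, with the following property. Let $\theta$ be smooth on an interval $I\subset(0,T)$, set $\lambda=\min\{\theta,1/a\}$, and assume that on $I$
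\begin{equation}\label{hyp}
\theta\ge\frac1\gamma,\qquad|\dot a|\le\gamma,\qquad|\dot\theta|\le\gamma\lambda\theta,\qquad|\ddot\theta|\le\gamma\lambda^2\theta,\qquad b\dot\theta\ge-\frac18 .
\end{equation}
Let $\Phi=\theta(t)\psi(x)$, let $p$ be admissible on $I$, and set $w=e^\Phi p$. Then
\begin{equation}\label{carl}
\int\big(\theta|\nabla w|^2+\theta^3w^2\big)\le C\|e^\Phi L_-p\|_Q^2+C\int_{I\times\omega}\theta^3w^2 .
\end{equation}
\end{lemma}

\begin{proof}
In this proof the constants do not depend on $\gamma$. Set
$$\cE=\theta\,(bw_t^2+|\nabla w|^2)+\theta^3w^2 .$$
We apply Lemma \ref{identity} with the minus sign and $d=\theta(\Delta\psi+2\mu)$, so that $2d-\dive X=4\theta\mu-\xi_t$. From \eqref{hyp}, $a\lambda\le1$, and $\lambda\le\theta$ we obtain
\begin{gather*}
\xi\le-\tfrac12,\qquad|\xi|\le1+4a\theta\le5\theta/\lambda,\qquad|\xi_t|+a|\nabla\Phi_t|+a|d_t|\le C\gamma\theta,\\
|\xi\dot b|\le C\gamma(a+b\theta)\le C\gamma(\theta^{-1}+b\theta),\qquad|\nabla d|\le C\theta\le C\gamma\theta^2,\\
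\big|G-\theta^2|\nabla\psi|^2\big|+\big|\nabla G-2\theta^2D^2\psi\,\nabla\psi\big|\le C\gamma\theta^2 .
\end{gather*}
Furthermore,
$$|G_t|=|\dot b\,\Phi_t^2+\xi\Phi_{tt}+2\nabla\Phi\cdot\nabla\Phi_t|\le C\gamma\lambda\theta^2,\qquad\text{so that}\quad|\xi G_t|\le C\gamma\theta^3 .$$
The sum of the volume integrands in Lemma \ref{identity} thus equals
$$4\theta\mu\,bw_t^2+4\theta(D^2\psi+\mu\,{\rm Id})(\nabla w,\nabla w)+4\theta^3\big(D^2\psi(\nabla\psi,\nabla\psi)-\mu|\nabla\psi|^2\big)w^2,$$
up to an error bounded by $C\gamma(\cE+\theta^{-1}w_t^2)$. Since $|\xi|\ge1/2$, the definition of $\cM$ gives $\theta^{-1}w_t^2\le C(|\cM w|^2+\cE)$. The boundary term is nonnegative. By \eqref{pseudo},
$$\|\cS w+\cM w\|_Q^2\ge(1-C\gamma)\|\cM w\|_Q^2+(4c_0-C\gamma)\int\cE-C\int_{I\times\omega_0}\cE .$$
By \eqref{conj}, we also have $|e^\Phi L_-p-\cS w-\cM w|^2\le C\theta^2w^2\le C\gamma\cE$. For $\gamma$ small it follows that
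\begin{equation}\label{carl0}
\int\cE\le C\|e^\Phi L_-p\|_Q^2+C\int_{I\times\omega_0}\cE .
\end{equation}

Let $\zeta\in C^\infty_c(\omega)$ equal $1$ on $\omega_0$. Multiplying \eqref{conj} by $\theta\zeta^2w$, we find
\begin{align*}
\int\theta\zeta^2(bw_t^2+|\nabla w|^2)={}&\int\theta\zeta^2w\,e^\Phi L_-p+\int\big(\theta\zeta^2G+\tfrac12X(\theta\zeta^2)\big)w^2\\
&-\int w\,\big(b\dot\theta\zeta^2w_t+2\theta\zeta\nabla\zeta\cdot\nabla w\big).
\end{align*}
Here $|G|+|X(\theta\zeta^2)|\le C\theta^2$ and $b|\dot\theta|\le a\theta$. Young's inequality bounds the last term of \eqref{carl0} by the right-hand side of \eqref{carl}.
\end{proof}

\subsection{Observability}
For $c>0$ we set
$$E_\eps(c)=\begin{cases}0&\text{if }\alpha\ge2,\\ \exp(-e^{c/\sqrt\eps})&\text{if }\alpha<2.\end{cases}$$

\begin{lemma}[Uniform observability]\label{observ}
Let $N\ge1$ and $0<T'<T''$, where $T''=T$ if $\alpha\ge2$ and $T''<T$ if $\alpha<2$. There are $c,C,\eps_1>0$ such that, for $\eps\le\eps_1$ and $q\in\cQ_N$, the adjoint states of Lemma \ref{linear} satisfy
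$$\|p\|_{\cV(T')}\le C\big(\|p\|_{(0,T'')\times\omega}+E_\eps(c)\|p^T\|\big).$$
\end{lemma}

\begin{proof}
\emph{Step 1: the weight.} Fix $T'<t_1<t_2<t_3<t_4<T''$. If $\alpha\ge2$, let $\theta_1=4/(\gamma(T-t))$. If $\alpha<2$, define $\theta_1>0$ by
$$\sqrt\eps\,\log\theta_1-\frac1{\theta_1}=\frac\gamma4(t-t_3),\qquad\text{so that}\quad\dot\theta_1=\frac\gamma4\,\frac{\theta_1^2}{1+\sqrt\eps\,\theta_1}.$$
In the first case $a\theta_1\le1$ for small $\eps$. In the second we use $a\le\sqrt\eps$. In both cases, with $\lambda_1=\min\{\theta_1,1/a\}$,
$$0\le\dot\theta_1\le\tfrac\gamma4\lambda_1\theta_1,\qquad0\le\ddot\theta_1\le\tfrac\gamma4\lambda_1^2\theta_1,\qquad\theta_1\le C\ \text{ on }(0,t_2).$$
If $\alpha<2$, we also have $\theta_1\ge e^{c/\sqrt\eps}$ on $(t_4,T'')$, with $c=\gamma(t_4-t_3)/4$.

Let $\theta_0:[0,T]\to[1,3]$ be smooth, equal to $3$ on $[0,T']$ and to $1$ on $[t_1,T]$. Set $\theta=\tau\theta_0+\theta_1$. Then $\lambda\ge\lambda_1$ and $\lambda\ge\min\{\tau,\eps^{-1/2}\}$. Moreover, $|\dot a|\le C\sqrt\eps$ on $I=(0,T'')$. Hence \eqref{hyp} holds on $I$ for every large $\tau$, provided that $\eps$ is small depending on $\tau$.

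\emph{Step 2: the estimate.} Let $\chi\in C^\infty_c(I)$ equal $1$ on $[T',t_4]$, and apply Lemma \ref{carleman} to $\chi p$. With $w=e^\Phi\chi p$,
$$e^\Phi L_-(\chi p)=-qw-e^\Phi\big(2b\dot\chi p_t+(b\dot\chi)_t\,p+\dot\chi p\big).$$
The term $\|qw\|_Q\le N\|\nabla w\|_Q$ is absorbed for large $\tau$. The weight satisfies $\Phi\le-3\tau$ on $(0,T')$ and $\Phi\ge-2\tau-C$ on $(t_1,t_2)$. Everywhere on $I$ we have $\Phi\le-\theta_1$ and $\theta^3e^{2\Phi}\le C$. If $\alpha<2$, Lemma \ref{linear}(b) then gives
\begin{equation}\label{preobs}
e^{-2\tau}\|p\|_{(t_1,t_2)\times\Omega}\le C\big(e^{-3\tau}\|p\|_{\cV(T')}+\|p\|_{I\times\omega}+E_\eps(c)\|p^T\|\big),
\end{equation}
with $C$ independent of $\tau$.

If $\alpha\ge2$, we let $\chi$ decrease from $1$ to $0$ on $(T-2h,T-h)$. This interval contributes at most $Ch^{-2}e^{-2/(\gamma h)}\|p^T\|$, which vanishes as $h\to0$. Hence \eqref{preobs} holds in this case as well.

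By Lemma \ref{linear}(c), the first term on the right of \eqref{preobs} is absorbed once $\tau$ is fixed large enough. A second use of Lemma \ref{linear}(c) gives the claim.
\end{proof}

\subsection{Correction of a trajectory}
The next result yields both controllability and recovery sequences. For the latter, it matters that $C_1$ does not depend on $h$.

\begin{proposition}[Correction]\label{correct}
For every $M>0$ there is $C_1>0$, and for every $h\in(0,T/2]$ there are $c_h,C_h,\eps_h>0$, also depending on $M$, with the following property. Let $(\hat y,\hat u)\in Y\times U$ satisfy $\hat y_t-\Delta\hat y+f(\hat y)=\hat u$ and $\hat y=\bar y$ on $[T-h,T]$. Assume that
\begin{equation}\label{small}
\|\hat y\|_Y+\|\hat u\|_Q+\|y^0\|_{H^2}\le M,\qquad C_1\|y^0-\hat y(0)\|_V\le\tfrac12 .
\end{equation}
Then, for $\eps\le\eps_h$, there is $v\in U$ such that
\begin{gather*}
\|v\|_Q\le\varrho:=C_1\|y^0-\hat y(0)\|_V+C_h\sqrt\eps\,\|\hat y_t\|_Q,\\
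\|S_\eps(\hat u+v)(T)-\bar y\|\le\varrho\,E_\eps(c_h).
\end{gather*}
If $\alpha<2$, then $v=0$ for $t>T-h/2$. If $m=0$, condition \eqref{small} can be dropped and the constants do not depend on $M$.
\end{proposition}

\begin{proof}
Let $T''=T$ if $\alpha\ge2$, and $T''=T-h/2$ otherwise. Let $\mathbb B$ be the closed ball of radius $\varrho$ in $L^2((0,T'')\times\omega)\subset U$.

By \eqref{apriori} and \eqref{pot}, there is $N=N(M)$ such that
$$q_v:=q[S_\eps(\hat u+v),\hat y]\in\cQ_N\qquad\text{whenever }\|v\|_Q\le1 .$$
The constants $C_1$ and $C_h$ will be chosen in terms of this $N$. We then take $\eps_h$ so small that $\varrho\le1$. If $m=0$, then $N$ is independent of $M$ and $v$, and no restriction on $\varrho$ is needed.

For $v,v'\in\mathbb B$, let $y_{v,v'}\in Y_\eps$ be the solution, given by Lemma \ref{linear}(a), of
\begin{equation}\label{lin}
L_+y+f(\hat y)+q_v(y-\hat y)=\hat u+v',\qquad y(0)=y^0 .
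\end{equation}
We define the convex set
$$\mathcal T(v)=\big\{v'\in\mathbb B:\|y_{v,v'}(T)-\bar y\|\le\varrho E_\eps(c_h)\big\}.$$

\emph{Step 1: $\mathcal T(v)$ is nonempty.} Set $z^0=(1-2t/T)^+(y^0-\hat y(0))$. The function $y_{v,v'}-\hat y-z^0$ can be used in \eqref{adj}. By \eqref{parts}, an adjoint state for $q_v$ satisfies
\begin{equation}\label{dual}
(y_{v,v'}(T)-\bar y,p^T)=\int v'p-\mathcal R(p),\qquad\mathcal R(p)=B_{q_v}(z^0,p)+\int b\hat y_tp_t .
\end{equation}
The supports of $z^0$ and $\hat y_t$ give
$$|\mathcal R(p)|\le C\|y^0-\hat y(0)\|_V\|p\|_{\cV(T/2)}+\sqrt\eps\,\|\hat y_t\|_Q\|p\|_{\cV(T-h)} .$$
We apply Lemma \ref{observ} twice. For the first term we take $T'=T/2$, with observation up to time $T$ if $\alpha\ge2$ and up to time $3T/4\le T''$ otherwise. This determines $C_1$ independently of $h$. For the second term we take $T'=T-h$, with observation up to $T''$. This determines $C_h$. Letting $c_h$ be the smaller of the two constants $c$, we obtain
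\begin{equation}\label{Rbound}
|\mathcal R(p)|\le\varrho\,\big(\|p\|_{(0,T'')\times\omega}+E_\eps(c_h)\|p^T\|\big).
\end{equation}

The set $\{y_{v,v'}(T)-\bar y:v'\in\mathbb B\}$ is convex and weakly compact. If $\mathcal T(v)$ were empty, there would be a unit vector $p^T$ for which the left-hand side of \eqref{dual} exceeds $\varrho E_\eps(c_h)$ for all $v'\in\mathbb B$. Choosing $v'$ with $\int v'p=-\varrho\|p\|_{(0,T'')\times\omega}$, we would contradict \eqref{Rbound}.

\emph{Step 2: the fixed point.} In the weak topology, $\mathbb B$ is compact and metrizable. Let $v_k\weakto v$ and $v_k'\weakto v'$ with $v'_k\in\mathcal T(v_k)$. By Proposition \ref{wed} and Lemma \ref{linear}(a), along a subsequence $q_{v_k}\to q_v$ a.e., and $y_{v_k,v_k'}$ converges weakly in $Y_\eps$ and a.e. The products $q_{v_k}(y_{v_k,v'_k}-\hat y)$ are bounded in $L^2(Q)$, so they converge weakly to their a.e. limit. Hence the limit of $y_{v_k,v_k'}$ is $y_{v,v'}$, and $v'\in\mathcal T(v)$.

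The graph of $\mathcal T$ is therefore closed, and the Kakutani--Fan--Glicksberg theorem provides $v\in\mathcal T(v)$. By the definition of $q_v$, the function $S_\eps(\hat u+v)$ solves \eqref{lin} with $v'=v$. It thus coincides with $y_{v,v}$.
\end{proof}

Theorem \ref{main}.i follows by taking $\hat y\equiv\bar y$, $\hat u=0$, $h=T/2$, and $M=\|\bar y\|_Y+\|\bar y\|_{H^2}+1$. The factor $C_1$ in the bound on the final state is absorbed by decreasing $c$ and $\eps_1$.

\section{Obstruction: proof of Theorem \ref{main}.{\rm ii}}\label{sec:obs}

In this section $\alpha<2$. We fix $x_0\in\Omega\setminus\overline\omega$ and take it as the origin. We write $B_R$ for the ball of radius $R$ around it, and choose $R\le1/2$ with $B_{2R}\subset\Omega\setminus\overline\omega$. We also set $r=T-t$, while dots still denote derivatives with respect to $t$.

\subsection{Unique continuation from the final time}

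\begin{lemma}[The final layer]\label{layer}
There are $c_1,\nu,\vartheta_1>0$ and $R_1\in(0,R]$, depending only on $\alpha$, $T$, and $R$, with the following property. Set
$$r_0=c_1\eps^{1/\nu},\qquad D=\{r_0/8<r<r_0/4\}\times B_{R_1}.$$
Let $u\in U$ with $\|u\|_Q+\|y^0\|_{H^2}\le M$, and let $z=S_\eps(u)-\bar y$. If $0<\delta\le r_0^2/256$ and $\|z(T)\|\le\delta$, then
$$\|z\|_D\le C_M\,\delta^{\vartheta_1}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: local regularity.} Let $\zeta\in C_c^\infty(B_{2R};[0,1])$ equal $1$ on $B_R$. Let $\chi(t)$ be smooth, equal to $0$ on $[0,T/4]$ and to $1$ on $[T/2,T]$. The function $Z=\chi\zeta z$ belongs to $Y_\eps$. Since $u=0$ on $B_{2R}$, the function $g=L_+Z$ is given by
$$g=-\chi\zeta\,(f(\bar y+z)-f(\bar y))-\chi\,(2\nabla\zeta\cdot\nabla z+z\Delta\zeta)+\zeta\,\big(\dot\chi z-(b\dot\chi)_t\,z-2b\dot\chi z_t\big).$$
By \eqref{mult} and \eqref{apriori}, $g$ is bounded in $L^2(0,T;V)$ and in $L^\infty(T/2,T;H)$.

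Apply Proposition \ref{wed} with $F=0$, zero initial datum, and right-hand side $(-\Delta)^{1/2}g$. By uniqueness, $(-\Delta)^{-1/2}$ maps the solution to $Z$. Hence $(-\Delta)^{1/2}Z$ is bounded in $Y$, and $\Delta Z$ is bounded in $C([0,T];H)$.

The equation for $Z$ gives
$$(\rho bZ_t)(t)=\int_t^T\rho\,(g+\Delta Z).$$
Both $b$ and $\rho$ are nonincreasing, and $\rho=-b\dot\rho$. Hence $\int_t^T\rho\le\rho(t)\min\{b(t),r\}$. For $t\ge T/2$, using $\alpha<2$ in the second estimate, we conclude that
\begin{equation}\label{lip}
\|Z_t\|\le C_M\min\{1,r/b\},\qquad\|Z\|\le\delta+C_M\min\{r,r^2/b\}.
\end{equation}

\emph{Step 2: a Carleman estimate.} Let $\tau\ge1$. For $0<r<r_0$ we define $\xi$ and $\nu$ by
\begin{align*}
\xi&=1+\tau(2-r/r_0),&\nu&=1-\alpha,&&\text{if }0\le\alpha<1,\\
\xi&=1+\tau r^\beta,&\nu&=1+\beta-\alpha,&&\text{if }1\le\alpha<2,
\end{align*}
where $\beta\in(\alpha-1,\alpha/2)$ is fixed. Such a $\beta$ exists precisely because $\alpha<2$. Set
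$$k(r)=\int_{T-r}^T\frac{\xi-1}{2\tau b}\,\d t,\qquad\Phi=-\tau\Big(k(r)+\frac{|x|^2}2\Big).$$
The function $k$ does not depend on $\tau$, and
\begin{equation}\label{kprime}
\frac{T^\alpha}{2\eps}\,r^{\nu-1}\le k'(r)\le\frac{T^\alpha}{\eps}\,r^{\nu-1}.
\end{equation}
We have $\xi=1+2b\Phi_t$, in agreement with Section \ref{sec:prel}. Moreover, $G=G_0+\tau^2|x|^2$, with $G_0=(\xi^2-1)/(4b)$. We claim that, if $c_1$ is small,
\begin{equation}\label{three}
2b\dot\xi-\xi\dot b\ge0,\qquad G_0\ge\tau^2,\qquad\xi\dot G_0-\tfrac12(b\ddot\xi)_t\ge22\,\tau G_0 .
\end{equation}

Let $\alpha<1$. Then $\dot\xi=\tau/r_0$, $\ddot\xi=0$, $\dot b\le0$, and $b\le1/4$. The first two inequalities follow at once. The third follows from $\xi\dot G_0\ge\xi^2\dot\xi/(2b)\ge2\tau G_0/r_0$.

Let $1\le\alpha<2$. Then $2b\dot\xi-\xi\dot b=(b/r)(\alpha\xi-2\beta\tau r^\beta)\ge0$. Since $2\beta<\alpha$, we have $G_0=(2\tau r^\beta+\tau^2r^{2\beta})/(4b)\ge\tau^2$ for small $r$. Differentiating, and using $\alpha-\beta\ge1/2$ and $b\le r$, we get
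$$\dot G_0\ge\frac{\alpha-2\beta}r\,G_0,\qquad|(b\ddot\xi)_t|\le\frac\tau4\,b\,r^{\beta-3}\le\frac{\tau r^{\beta-1}}{4b}\le\dot G_0 .$$
The left-hand side of the third inequality is thus at least $(\xi-1)\dot G_0\ge(\alpha-2\beta)r^{\beta-1}\tau G_0$. As $\beta<1$, this proves \eqref{three} for $c_1$ small.

Let $w$ be admissible on $(T-r_0,T)$ and supported in $|x|\le1$. We use Lemma \ref{identity} with the plus sign and $d=\frac12\dive X=\frac12\dot\xi-n\tau$. By the first inequality in \eqref{three},
$$\|e^\Phi L_+(e^{-\Phi}w)\|_Q^2\ge\|\cS w\|_Q^2-4\tau\|\nabla w\|_Q^2+\int\big(\xi\dot G_0-\tfrac12(b\ddot\xi)_t-4\tau^3\big)w^2 .$$
On the other hand,
$$5\tau\|\nabla w\|_Q^2\le5\tau\int(w\,\cS w+Gw^2)\le\|\cS w\|_Q^2+\int(5\tau G_0+12\tau^3)\,w^2 .$$
Together with \eqref{three}, these two inequalities give
\begin{equation}\label{carl2}
\tau\|\nabla w\|_Q^2+\tau^3\|w\|_Q^2\le\|e^\Phi L_+(e^{-\Phi}w)\|_Q^2 .
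\end{equation}

\emph{Step 3: conclusion.} By \eqref{kprime}, we can fix $c_1$ so small that also $r_0\le\min\{1,T/2\}$ and $k(r_0)\le R^2/2$. Again by \eqref{kprime}, there is $R_1\in(0,R]$, independent of $\eps$, such that $k(r_0/2)-k(r_0/4)\ge R_1^2$. Setting $k_0=k(r_0/2)\le1$, we have
\begin{equation}\label{levels}
\Phi\ge-\tau k_0+\tau R_1^2/2\ \text{ on }D,\qquad\Phi\le-\tau k_0\ \text{ if }r\ge r_0/2\text{ or }|x|\ge R .
\end{equation}

Let $\chi_0(t)$ be a cutoff supported in $\{\sqrt\delta<r<r_0\}$ and equal to $1$ for $2\sqrt\delta\le r\le r_0/2$, with $r|\dot\chi_0|+r^2|\ddot\chi_0|\le C$. On its support $\delta\le r^2$, so that \eqref{lip} gives
$$\|L_+(\chi_0Z)-\chi_0g\|\le C\Big(\frac1r+\frac b{r^2}\Big)\|Z\|+C\frac br\|Z_t\|\le C_M .$$
This commutator vanishes unless $r\le2\sqrt\delta$ or $r\ge r_0/2$. For $t\ge T/2$ we can write $g=-qZ+g_1$. Here $q=q[\bar y+z,\bar y]\in\cQ_N$, with $N=N(M)$, and $g_1$ is bounded in $L^2$ and supported in $|x|\ge R$.

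We apply \eqref{carl2} to $w=e^\Phi\chi_0Z$. The term $qw$ is absorbed if $\tau\ge2N^2$. From \eqref{levels} and $\Phi\le0$ we obtain
$$\|z\|_D\le C_M\big(e^{-\tau R_1^2/2}+e^{\tau}\delta^{1/4}\big).$$
The choice $\tau=2N^2+\frac18\log(1/\delta)$ proves the lemma with $\vartheta_1=R_1^2/16$.
\end{proof}

\subsection{Propagation of smallness}
We need the classical three-ball inequality, with an explicit dependence on the lower-order terms. For a ball $\mathcal B\subset\R^{n+1}$, we denote by $j\mathcal B$ the concentric ball with $j$ times its radius.

\begin{lemma}[Three balls]\label{balls}
There are $\vartheta\in(0,1)$ and $C>0$, depending only on $n$, with the following property. Let $\mathcal B\subset\R^{n+1}$ have radius at most $1$, and let $K\ge1$. Assume that $v\in H^2(4\mathcal B)$ satisfies $|\Delta v|\le K|\nabla v|+|qv|$, where $\|qw\|_{4\mathcal B}\le K\|\nabla w\|_{4\mathcal B}$ for all $w\in H^1_0(4\mathcal B)$. Then
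$$\|v\|_{2\mathcal B}\le e^{CK^2}\|v\|_{\mathcal B}^{\vartheta}\,\|v\|_{4\mathcal B}^{1-\vartheta}.$$
\end{lemma}

\begin{proof}
By scaling, we may take $\mathcal B$ to be the unit ball. Let $\varphi=e^{-\Lambda|\cdot|^2}$, with $\Lambda$ large. The elliptic Carleman estimate \cite[Section~3]{LRL} states that
$$\tau^3\|e^{\tau\varphi}w\|_{4\mathcal B}^2+\tau\|e^{\tau\varphi}\nabla w\|_{4\mathcal B}^2\le C\|e^{\tau\varphi}\Delta w\|_{4\mathcal B}^2$$
for $\tau\ge C$ and all $w\in H^2$ supported in $\{1/2\le|\cdot|\le7/2\}$. Apply it to $\zeta v$, where the cutoff $\zeta$ equals $1$ on $\{3/4\le|\cdot|\le3\}$. The lower-order terms are absorbed for $\tau\ge CK^2$. Estimating the commutator by Caccioppoli's inequality, we get
$$\|v\|_{2\mathcal B}\le CK\big(e^{C\tau}\|v\|_{\mathcal B}+e^{-c\tau}\|v\|_{4\mathcal B}\big).$$
The claim follows by optimizing over $\tau\ge CK^2$.
\end{proof}

We now use the new time variable
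$$s(r)=\int_{T-r}^T\frac{\d t}{a(t)}=\frac{c_\alpha\,r^{1-\alpha/2}}{\sqrt\eps},\qquad c_\alpha=\frac{T^{\alpha/2}}{1-\alpha/2}.$$
For $u\in U$, the function $z=S_\eps(u)-\bar y$ solves
\begin{equation}\label{ell}
z_{ss}+\Delta z=(\dot a-1/a)\,z_s+q[\bar y+z,\bar y]\,z\qquad\text{in }(0,s(T))\times B_R .
\end{equation}
Hence Lemma \ref{balls} applies to $z$ whenever $4\mathcal B$ is compactly contained in this cylinder.

\begin{proposition}[Early arrival]\label{early}
There are a ball $B$ centered at $x_0$ and a constant $C_*>0$, depending only on $n$, $\alpha$, $T$, and $R$, with the following property. Let $\ell>0$, $\eps_k\to0$, and $u_k\weakto u$ in $U$, with
$$\|S_{\eps_k}(u_k)(T)-\bar y\|\le\exp(-e^{\ell/\sqrt{\eps_k}}).$$
Then $S(u)=\bar y$ in $(T-\sigma,T)\times B$, for every $\sigma\in(0,T)$ such that $C_*\sigma^{1-\alpha/2}<\ell$.
\end{proposition}

\begin{proof}
We drop the index $k$, take $\eps$ small, and set $\delta=\exp(-e^{\ell/\sqrt\eps})$. Then $\delta\le r_0^2/256$.

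Let $s_1=s(3r_0/16)$, which is a constant times a power of $\eps$. In the variables $(s,x)$, the set $D$ contains $\{|s-s_1|<c_2s_1\}\times B_{R_1}$, with $c_2=c_2(\alpha)>0$. Set $\varrho_0=\min\{c_2,R_1/8\}$ and define recursively
$$\varrho_j=\varrho_0\min\{s_j,1\},\qquad s_{j+1}=s_j+\varrho_j/2\qquad(j\ge1).$$
Let $\mathcal B_j$ be the ball with center $(s_j,0)$ and radius $\varrho_j$. Then $\mathcal B_1\subset D$ and $\mathcal B_{j+1}\subset2\mathcal B_j$. The first index $j_*$ with $s_{j_*}\ge s(\sigma)$ satisfies
$$j_*\le C|\log\eps|+2s(\sigma)/\varrho_0 .$$

For $j\le j_*$, the balls $4\mathcal B_j$ lie in $(s_1/2,s(T))\times B_R$. On this set we have $r\ge c\,r_0$. Hence both $|\dot a|+1/a$ and the norm of $z$ in $L^2(\d s\,\d x)$ are at most $\eps^{-C}$ there. Let $N_j$ be the norm of $z$ in $L^2(\mathcal B_j;\d s\,\d x)$. Lemmas \ref{layer} and \ref{balls} give
$$N_1\le\eps^{-C}\delta^{\vartheta_1},\qquad N_{j+1}\le\exp(\eps^{-C})\,N_j^\vartheta .$$
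Iterating, and setting $C_*=2c_\alpha|\log\vartheta|/\varrho_0$, we obtain
$$\log\sum_{j\le j_*}N_j\le\eps^{-C}-\vartheta_1\vartheta^{j_*}e^{\ell/\sqrt\eps}\le\eps^{-C}-\eps^{C}\exp\Big(\frac{\ell-C_*\sigma^{1-\alpha/2}}{\sqrt\eps}\Big).$$
The right-hand side tends to $-\infty$.

Let $B=B_{\varrho_0/2}$. The balls $\mathcal B_j$, $j\le j_*$, cover $(2,s(\sigma))\times B$. Moreover, $\d t=a\,|\d s|$ with $a\le1$, and the time corresponding to $s=2$ tends to $T$. The claim now follows from Proposition \ref{wed}.
\end{proof}

\subsection{Proof of Theorem \ref{main}.ii}
Choose $x_0\in\Omega\setminus\overline\omega$ such that $y^0-\bar y$ does not vanish a.e. in any neighborhood of $x_0$.

Suppose that $S_\eps(u)(T)=\bar y$ for some $u\in U$. Letting $\delta\to0$ in Lemma \ref{layer}, we get $z=0$ in $D$. By \eqref{ell}, Lemma \ref{balls}, and connectedness, $z=0$ in $(0,T)\times B_R$. Hence $y^0=\bar y$ in $B_R$, which is a contradiction.

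Next, let $C=C_*T^{1-\alpha/2}$. Suppose that the lower bound fails for some $M$ along a sequence $\eps_k\to0$. The corresponding controls have a weakly convergent subsequence, with limit $u$. Proposition \ref{early} with $\ell=C$ gives $S(u)=\bar y$ in $(0,T)\times B$. Thus $y^0=\bar y$ in $B$, again a contradiction. \qed

\section{Convergence: proof of Theorem \ref{main}.{\rm iii-iv}}\label{sec:conv}

\subsection{Sufficiency in Theorem \ref{main}.iii}\label{suff}
Let $(y_\eps,u_\eps)\weakto(y,u)$, with $P_\eps(y_\eps,u_\eps)<\infty$ along a subsequence. Proposition \ref{wed} gives $y=S(u)$, and $\delta_\eps\to0$ gives $y(T)=\bar y$. Condition (a) then follows from the lower semicontinuity of $J$.

To check (b), let $P(y,u)<\infty$. Extend $y$ by $\bar y$ and $u$ by zero for $t>T$, and set
$$\hat y_h=y(\cdot+h),\qquad\hat u_h=u(\cdot+h).$$
Since $\bar y$ is an equilibrium, this pair solves the equation in \eqref{flow}, and $\hat y_h=\bar y$ on $[T-h,T]$. It is bounded in $Y\times U$ independently of $h$. As $h\to0$, we have $\hat u_h\to u$ in $U$ and $\hat y_h(0)=y(h)\to y^0$ in $V$.

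Hence \eqref{small} holds for all small $h$, with a fixed $M$. Proposition \ref{correct} provides controls $u^h_\eps=\hat u_h+v$ such that, for small $\eps$,
\begin{equation}\label{resid}
\|S_\eps(u^h_\eps)(T)-\bar y\|\le E_\eps(c_h).
\end{equation}
They also satisfy
\begin{equation}\label{dist}
\limsup_{\eps\to0}\|u^h_\eps-u\|_Q\le\|\hat u_h-u\|_Q+C_1\|y(h)-y^0\|_V .
\end{equation}

If $\alpha\ge2$ or \eqref{loglog} holds, then $E_\eps(c_h)\le\delta_\eps$ for $\eps$ small depending on $h$. The right-hand side of \eqref{dist} vanishes as $h\to0$. A diagonal argument yields controls $u_\eps\to u$ strongly in $U$, with $\|S_\eps(u_\eps)(T)-\bar y\|\le\delta_\eps$. By Proposition \ref{wed} and (A3), the pairs $(S_\eps(u_\eps),u_\eps)$ converge weakly to $(y,u)$, and $P_\eps(S_\eps(u_\eps),u_\eps)\to P(y,u)$.

\subsection{Necessity in Theorem \ref{main}.iii}
Let $\alpha<2$ and assume that \eqref{loglog} fails. Then there are $\ell>0$ and $\eps_k\to0$ with $\delta_{\eps_k}\le\exp(-e^{\ell/\sqrt{\eps_k}})$. Take $B$ and $\sigma$ as in Proposition \ref{early}. Any pair with finite $P$ that has a recovery sequence along $\eps_k$ must then have state $\bar y$ in $(T-\sigma,T)\times B$. It suffices to construct a pair with finite $P$ that violates this.

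Since \eqref{P} is feasible, we can repeat the construction of Section \ref{suff} with a fixed small $h\le\sigma$. The controls $u_\eps^h$ are bounded, vanish for $t>T-h/2$, and satisfy \eqref{resid}. A weak limit point $u$ therefore vanishes for $t>T-h/2$ and satisfies $S(u)(T)=\bar y$.

On $(T-h/2,T)$, the function $z=S(u)-\bar y$ satisfies $\|z_t-\Delta z\|\le N\|z\|_V$ for some $N$, and $z(T)=0$. By the backward uniqueness theorem \cite{BT}, such a function vanishes identically. Hence $S(u)(T-h/2)=\bar y$.

On $I=(T-h/2,T-h/4)$ we now apply the control $\eta\mathbf 1_\omega$ instead, with $\eta\in(0,1)$. The new deviation $z$ from $\bar y$ starts from zero and solves $z_t-\Delta z+qz=\eta\mathbf 1_\omega$, where $q=q[\bar y+z,\bar y]\ge-\kappa$. The weak maximum principle gives $0\le z\le\eta Te^{\kappa T}$. Since $\bar y\in L^\infty(\Omega)$, the potential $q$ is bounded independently of $\eta$. By the positivity of the heat kernel, $z>0$ in $I\times\Omega$.

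Parabolic regularity also gives $\|z\|_{L^2(I;H^2)}\le C\eta$. Hence $\|z(t_*)\|_{H^2}\le C\eta/\sqrt h$ for some $t_*\in I$. For $\eta$ small, we apply Theorem \ref{main}.i with horizon $h/4$ and initial datum $\bar y+z(t_*)$, and let $\eps\to0$. This gives a control which brings the flow back to $\bar y$ at time $t_*+h/4<T$. Afterwards we set the control to zero.

The resulting pair has finite $P$, and its state differs from $\bar y$ in $(T-h/2,t_*)\times B$. Thus (b) fails.

\subsection{Proof of Theorem \ref{main}.iv}
By feasibility and (b), $\inf P_\eps$ stays bounded as $\eps\to0$. By (A3) and \eqref{apriori}, the sublevels of $P_\eps$ are bounded in $Y\times U$, uniformly in $\eps$. They are sequentially weakly closed by Proposition \ref{wed} and (A3). Hence minimizers $(y_\eps,u_\eps)$ exist for small $\eps$ and form a bounded family.

Let $(y,u)$ be their weak limit along a subsequence. Conditions (a) and (b) give
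$$P(y,u)\le\liminf\min P_\eps\le\limsup\min P_\eps\le\inf P .$$
Thus $(y,u)$ solves \eqref{P}, and the minimum values converge. If $J$ is given by \eqref{quad}, then $J_0(y_\eps)\to J_0(y)$ by the compact embedding of $Y$. It follows that $\|u_\eps\|_Q\to\|u\|_Q$, so the controls converge strongly. \qed

\end{document}
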